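# Optimal Sampling for Stable Cosparse Recovery with an Arbitrary Analysis Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every analysis operator $D\in\mathbb R^{n\times d}$, we determine up to one logarithm how many linear measurements stable cosparse recovery in $\ell_1$ requires, when both the sampling matrix and the decoder are free. Up to constants, and a constant-factor change in the error bound, the answer lies between $r$ and $r\log(e+n/r)$, where $r$ is given by a variational formula. Both ends are attained. We deduce that, for every bank of $L$ convolution filters, Fourier samples are optimal among all linear measurements up to a factor $L$ and logarithms. We also study the benefit of nonconvex $\ell_q$-analysis minimization under optimal sampling. It is at most logarithmic for total variation on any graph, but exponential for an explicit equal-norm tight frame.

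## 1 Introduction

Many problems in signal and image processing ask for a vector $\beta\in\mathbb R^d$ given
$$y=X\beta+w, \tag{1}$$
where $X\in\mathbb R^{m\times d}$ and $\|w\|_2\le\epsilon$. In the cosparse model, $D\beta$ is close to a $k$-sparse vector for a known operator $D\in\mathbb R^{n\times d}$, such as a discrete gradient or a redundant frame. The usual estimator is $\ell_q$-analysis minimization, $0<q\le1$:
$$\min_{\beta'}\|D\beta'\|_q^q\quad\text{s.t.}\quad\|y-X\beta'\|_2\le\epsilon. \tag{2}$$

Zhang, Qian, Gong and Zhou [1] compare $q<1$ with $q=1$ through the following quantity. Let $\sigma_k(z)_q$ be the $\ell_q$ error of the best $k$-term approximation of $z$. Let $m_q^*(k,K)$ be the least $m$ for which some matrix $X$ and some decoder $\Delta$ satisfy
$$\|D\beta-\Delta(X\beta)\|_q^q\le K\,\sigma_k(D\beta)_q^q\qquad\text{for all }\beta\in\mathbb R^d. \tag{3}$$

For $D=I$, the order of $m_1^*$ is $k\log(en/k)$ [2, 3]. Theorem 4 of [1] states a lower bound of order $qk\log(n/4k)$ for every $D$. That cannot hold in general, since $X=I$ gives $m=d$ whatever $n$ and $k$ are. The other natural candidate, also discussed in [1], is the dimension of the cosparse subspaces, and we shall see that it can be far too small. This paper identifies the parameter that replaces both. Its contributions are the following.

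- We define a *sampling dimension* $r$ and prove, for every $D$,
$$\frac{r}{(K+1)^2}\le m_1^*(k,K),\qquad m_1^*(k,3K)\le Cr\log(e+n/r).$$
The method also covers the convex decoder (2), structured signal classes and arbitrary error norms (Theorems 1 and 2).
- For an explicit family of equal-norm tight frames, we find the order of $m_q^*$ for every $q$. In one instance $\ell_{1/2}$-analysis needs $O(\log d)$ Gaussian measurements, while $\ell_1$-analysis needs $\Omega(d^{2/3})$ measurements of any kind (Theorem 3). On graphs the gap is at most logarithmic (Theorem 4).
- We prove that Fourier sampling is nearly optimal for every filter bank with few filters, and that standard Gaussian sampling is nearly optimal for every irreducible group frame (Theorem 5 and Corollary 2).

### 1.1 Related Work

Candès et al. [5] proved that $O(k\log(n/k))$ measurements suffice for tight frames. Aldroubi et al. [6] and Zhang et al. [1] treated $q<1$. For $D=I$, Chartrand and Staneva [7] showed that the logarithmic term carries a factor $q$. Kabanava and Rauhut [8] and Genzel et al. [9] gave operator-dependent bounds for standard Gaussian matrices. Such matrices can be far from optimal: Cai and Xu [10] showed that one-dimensional total variation needs about $\sqrt{kd}$ Gaussian rows. Krahmer and Ward [11] analyzed variable-density Fourier sampling for two-dimensional total variation.

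Less is known about limits that hold for all matrices. Nam et al. [4] studied uniqueness in terms of the dimension of the cosparse subspaces. Giryes et al. [12] showed, for two operators, that this dimension does not govern robustness to noise. Bourrier et al. [13] reduced the existence of stable decoders to a null space property. Backurs et al. [14] used doubling dimension to study randomized schemes that recover one signal at a time. To our knowledge, no nearly matching bounds for (3) were known for general $D$.

Our tools are classical. The averaging in Lemma 2 comes from the $\ell_2$ impossibility results of [2, 13]. Lemma 3 is Pietsch's domination argument [15], which is known to apply to nonlinear maps [25]. Lemma 4 is a form of the Carl–Pajor theorem [16], proved by Maurey's sampling method as in [17]. Lee and Shraibman [18] used a related convex relaxation for approximate rank. The new step is to apply these tools to the amount by which a recovery guarantee is violated. This shows that averaging is the only obstruction, up to a logarithm.

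## 2 Notation and Preliminaries

The letter $C$ denotes absolute constants, $a_+=\max(a,0)$, and $K\ge1$. Put $E=\operatorname{range}(D)$. A matrix $X$ with $m$ rows determines the subspace $F=D\,\mathrm{Null}(X)$, of codimension at most $m$ in $E$. Every such subspace arises from some $X=BD$ with $m$ rows. Let $D_\Lambda$ consist of the rows of $D$ indexed by $\Lambda$, and let
$$b=\max_{|\Lambda|\ge n-k}\dim \mathrm{Null}(D_\Lambda)$$
be the largest dimension of a cosparse subspace. The Gaussian width of a set $T$ is $w(T)=\mathbb E\sup_{x\in T}\langle g,x\rangle$, where $g$ is standard Gaussian.

The theorems use three published results.

**Fact 1** (Gordon [19]). Let $T$ be a set of unit vectors and $G$ a standard Gaussian matrix with $m\ge16(w(T)+1)^2$ rows. Then $\inf_{x\in T}\|Gx\|_2\ge\sqrt m/2$ with probability at least $1-e^{-m/32}$.

**Fact 2** (a special case of [20, Theorem 1.1]). Let $\Psi_1,\dots,\Psi_M$ be independent copies of a random vector $\Psi\in\mathbb C^n$ with $\|\Psi\|_\infty\le1$. Let $s\ge1$ and $M\ge Cs\log(en)\log^2(es)$. With probability at least $1/2$, every $z$ with $\|z\|_1\le\sqrt s$ and $\mathbb E|\Psi\cdot z|^2=1$ satisfies $M^{-1}\sum_i|\Psi_i\cdot z|^2\ge1/2$.

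**Fact 3** (Karger and Stein [21]). Suppose every cut of a multigraph on at most $d$ vertices has at least $\gamma\ge1$ edges. For each integer $j\ge1$, at most $d^{2j}$ cuts have at most $j\gamma$ edges.

The following lemma is standard. Its last assertion is due to Gribonval and Nielsen [22].

**Lemma 1.** *Suppose that*
$$\|z_S\|_q^q\le\tfrac14\|z\|_q^q\qquad\text{for all }z\in F,\ |S|\le k. \tag{4}$$
*Then (2) with $\epsilon=0$ achieves (3) with $K=4$. If (4) holds for $q=1$, it holds for all $q\in(0,1]$.*

*Proof.* Let $\hat\beta$ be a minimizer, $x=D\beta$ and $z=D(\hat\beta-\beta)$. Let $S$ index the $k$ largest entries of $x$. Then
$$0\ge\|x+z\|_q^q-\|x\|_q^q\ge\|z\|_q^q-2\|z_S\|_q^q-2\sigma_k(x)_q^q,$$
which gives the first claim.

For the second, let $S$ index the $k$ largest entries of a nonzero $z\in F$, and let $a$ be the smallest of their magnitudes. By (4) with $q=1$, $a>0$. Then $\|z_S\|_q^q\le a^{q-1}\|z_S\|_1$ and $\|z_{S^c}\|_q^q\ge a^{q-1}\|z_{S^c}\|_1$. ∎

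## 3 Main Results

We first describe recovery guarantees in a form that does not mention a decoder.

**Definition 1.** A *tolerance* is a function $p:E\times E\to[0,\infty)$ such that
$$p(tx,tx')=|t|\,p(x,x'),\qquad |p(x,x')-p(x,x'')|\le\|x'-x''\|_1 .$$
A matrix $X$ is *$K$-stable for $p$* if $X\beta=X\beta'$ implies $\|D\beta-D\beta'\|_1\le Kp(D\beta,D\beta')$.

The two main examples are
$$p_*(x,x')=\sigma_k(x)_1+\sigma_k(x')_1,\qquad p_1(x,x')=\sigma_k(x)_1+(\|x'\|_1-\|x\|_1)_+ .$$
The first describes the best decoder, as Corollary 1 shows. Stability for $p_1$ says that $\ell_1$-analysis minimization satisfies (3), with an error bound that degrades linearly for inexact minimizers. One may also replace $\sigma_k$ by the $\ell_1$ distance to any symmetric cone, which covers structured sparsity.

**Definition 2.** The *sampling dimension* of $(D,p,K)$ is
$$r=\sup\ \frac{\sum_j\big(\|x_j-x_j'\|_1-Kp(x_j,x_j')\big)_+^2}{\max_{\phi\in\{\pm1\}^n}\sum_j\langle\phi,x_j-x_j'\rangle^2}.$$
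The supremum is over finite families of pairs $x_j,x_j'\in E$, with $0/0=0$.

The numerator records how badly the guarantee would fail if these pairs were confused. The denominator is the most that one bounded measurement can register of their differences.

**Theorem 1.** *Let $D$ be any operator, $p$ any tolerance, and $0<\delta<1$.*

*(i) Every $K$-stable matrix has at least $r/(K+1)^2$ rows.*

*(ii) There is a positive semidefinite $Q\in\mathbb R^{n\times n}$ with unit diagonal and the following property. Let $B$ have $m\ge C\delta^{-2}r\log(e+n/r)$ independent $N(0,Q/m)$ rows, and let $X=BD$. With probability at least $1-e^{-m/32}$, all $\beta,\beta'$ satisfy*
$$(1-\delta)\|D\beta-D\beta'\|_1\le Kp(D\beta,D\beta')+2\sqrt r\,\|X\beta-X\beta'\|_2. \tag{5}$$
*In particular, $X$ is $K/(1-\delta)$-stable. If $r\le\delta^2$, then (5) holds for every $X$, even one with no rows.*

**Corollary 1.** *For $p=p_*$,*
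$$\frac r{(K+1)^2}\le m_1^*(k,K),\qquad m_1^*(k,3K)\le Cr\log(e+n/r).$$
*For $p=p_1$ and $\delta=1/2$, inequality (5) implies that every minimizer $\hat\beta$ of (2) with $q=1$ satisfies*
$$\|D\hat\beta-D\beta\|_1\le2K\sigma_k(D\beta)_1+8\sqrt r\,\epsilon .$$

*Proof.* By the triangle inequality, (3) implies $K$-stability for $p_*$. This gives the lower bound. For the upper bound take $\delta=1/3$, and let $\Delta(y)$ minimize $\sigma_k(\cdot)_1$ over $\{D\beta':X\beta'=y\}$. The minimum exists because it is the least value of finitely many linear programs. Then $p_*(D\beta,\Delta(X\beta))\le2\sigma_k(D\beta)_1$, and (5) gives (3) with constant $3K$.

For the last claim, use $\|D\hat\beta\|_1\le\|D\beta\|_1$ and $\|X\hat\beta-X\beta\|_2\le2\epsilon$ in (5). ∎

**Remark 1.** Neither bound can be improved in order as a function of $r$ and $n$. For $p_*$, each term of the numerator is at most $2k\|x_j-x_j'\|_2^2$. Averaging over $\phi$ shows that the denominator is at least $\sum_j\|x_j-x_j'\|_2^2$. Thus $r\le2k$, and by [3] the upper bound is attained at $D=I$. If $D$ is $I_k$ padded with zero rows, the family of all sign vectors gives $r\ge k$, while $k$ rows suffice.

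**Remark 2.** The noise factor $\sqrt r$ is also the right one. Suppose $B$ has any number of rows and columns of norm at most one, and that $\|x-x'\|_1\le Kp(x,x')+\tau\|B(x-x')\|_2$ on $E\times E$. The $\pi/2$ theorem [23] states that $\sum_j\|Bz_j\|_2^2\le\frac\pi2\max_\phi\sum_j\langle\phi,z_j\rangle^2$ for all vectors $z_j$. Hence $\tau\ge\sqrt{2r/\pi}$.

### 3.1 Proof of Theorem 1

Let $E'\subset\mathbb R^n$ be a subspace with a norm $N$. Let $h:E'\to[0,\infty)$ satisfy $h(tz)=|t|h(z)$. Define
$$R(E',h,N)=\sup\ \frac{\sum_jh(z_j)^2}{\max_{\|a\|_2\le1}N\big(\sum_ja_jz_j\big)^2},$$
where the supremum is over finite families in $E'$. When $N$ is the $\ell_1$ norm we write $R(E',h)$. In that case the denominator equals $\max_{\phi\in\{\pm1\}^n}\sum_j\langle\phi,z_j\rangle^2$.

**Lemma 2.** *Let $F\subset E'$ have codimension at most $m$. If $h(z)\le N(z-f)$ for all $z\in E'$ and $f\in F$, then $R(E',h,N)\le m$.*

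*Proof.* Given $z_1,\dots,z_M$, let $U$ be the matrix with these columns. The subspace $U^{-1}(F)\subset\mathbb R^M$ has codimension at most $m$. Let $P$ be the orthogonal projection onto its orthogonal complement. Since $z_j-UPe_j\in F$,
$$h(z_j)\le N(UPe_j)\le\|Pe_j\|_2\max_{\|a\|_2\le1}N(Ua).$$
Square and sum over $j$, using $\sum_j\|Pe_j\|_2^2=\operatorname{rank}P\le m$. ∎

**Lemma 3.** *If $R=R(E',h)$ is finite, there is a probability distribution $\nu$ on $\{\pm1\}^n$ such that*
$$h(z)^2\le R\,\mathbb E_{\phi\sim\nu}\langle\phi,z\rangle^2\qquad\text{for all }z\in E'. \tag{6}$$

*Proof.* To each finite family $(z_j)$ associate the vector
$$\Big(\sum_j\big[h(z_j)^2-R\langle\phi,z_j\rangle^2\big]\Big)_{\phi\in\{\pm1\}^n}\in\mathbb R^{2^n}.$$
Families can be concatenated and rescaled, so these vectors form a convex cone. By the definition of $R$, each has a nonpositive coordinate. The cone therefore misses the open positive orthant. Separation gives a nonzero vector $\nu\ge0$ whose inner product with every member of the cone is nonpositive. Normalize $\nu$ and take families with one element. ∎

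**Lemma 4.** *Let $\nu$ satisfy (6), let $Q=\mathbb E_\nu\phi\phi^T$, and let $0<\delta\le1$. Let $B$ have $m\ge C\delta^{-2}R\log(e+n/R)$ independent $N(0,Q/m)$ rows. With probability at least $1-e^{-m/32}$,*
$$h(z)\le\delta\|z\|_1+2\sqrt R\,\|Bz\|_2\qquad\text{for all }z\in E'.$$
*If $R\le\delta^2$, then $h(z)\le\delta\|z\|_1$ on all of $E'$.*

*Proof.* Put $A=Q^{1/2}$. Its columns are unit vectors, and $h(z)\le\sqrt R\|Az\|_2\le\sqrt R\|z\|_1$. This settles the case $R\le\delta^2$. Otherwise let $s=\lceil R/\delta^2\rceil\le2R/\delta^2$ and
$$T=\{Az:\ \|Az\|_2=1,\ \|z\|_1\le\sqrt s\}.$$

We bound $w(T)$. Each such $z$ is the mean of a random vector with values in $\{0,\pm\sqrt s\,e_1,\dots,\pm\sqrt s\,e_n\}$. Let $Z$ be the average of $s$ independent copies of this vector. Then $\mathbb EZ=z$ and $\mathbb E\|AZ\|_2^2\le\|Az\|_2^2+1=2$.

The vector $Z$ lies in a fixed symmetric set with at most $\binom{2n+s}s$ elements. Let $V$ consist of the normalized nonzero images of these elements under $A$. For every $g$,
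$$\langle g,Az\rangle=\mathbb E_Z\langle g,AZ\rangle\le\sqrt2\,\max_{v\in V}\langle g,v\rangle .$$
Hence $w(T)^2\le4\log|V|\le4s\log(e+2en/s)$.

Write $B=GA/\sqrt m$ and apply Fact 1 to $T$. With the stated probability, every $z$ satisfies
$$\|Az\|_2\le\max\{\|z\|_1/\sqrt s,\ 2\|Bz\|_2\}.$$
Multiplying by $\sqrt R$ proves the lemma. ∎

*Proof of Theorem 1.* For $z\in E$ put
$$h(z)=\sup_{x\in E}\big(\|z\|_1-Kp(x,x+z)\big)_+ . \tag{7}$$
Then $h(tz)=|t|h(z)$ and $r=R(E,h)$. Also $h(z)\le\sqrt n\|z\|_2$, so $r\le n$.

Let $X$ be $K$-stable and $f\in F$. For all $x,z\in E$,
$$\|f\|_1\le Kp(x,x+f)\le Kp(x,x+z)+K\|z-f\|_1 .$$
Therefore $h(z)\le(K+1)\|z-f\|_1$. Lemma 2, applied to $h/(K+1)$, proves (i).

Lemmas 3 and 4, evaluated at $z=D\beta'-D\beta$, prove (ii). ∎

### 3.2 Other Error Norms

Let $\|\cdot\|_\bullet$ be any seminorm on $E$. For example, if $D$ is injective, we may take $\|D\beta\|_\bullet=\|\beta\|_2$. Let $m(\lambda)$ be the least codimension of a subspace of $E$ on which $\|z\|_\bullet\le\lambda\|z\|_1$. This is the inverse function of the Gelfand widths of the analysis ball $\{\|D\beta\|_1\le1\}$.

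Any decoder with error at most $\lambda\|D\beta\|_1$ needs $m(\lambda)$ rows. Conversely, adding $m(\lambda)$ suitable rows to a matrix that is $K$-stable for $p_1$ gives noiseless $\ell_1$-analysis an error of at most $\lambda K\sigma_k(D\beta)_1$ in this seminorm.

For $\mu>0$ put
$$h_\mu(z)=(\|z\|_\bullet/\mu-\|z\|_1)_+,\qquad N_\mu(z)=\|z\|_\bullet/\mu+\|z\|_1,\qquad\rho(\mu)=R(E,h_\mu,N_\mu).$$

**Theorem 2.** *Let $\lambda_0=\max_{0\ne z\in E}\|z\|_\bullet/\|z\|_1$, let $0<\lambda<\lambda_0$, and let $J=\lceil\log_2(\lambda_0/\lambda)\rceil$. Then*
$$\max_{0\le j<J}\rho(2^j\lambda)\le m(\lambda),\qquad m(2\lambda)\le C\log(en)\sum_{0\le j<J}\rho(2^j\lambda).$$

*Proof.* If $\|f\|_\bullet\le\mu\|f\|_1$, then $h_\mu(z)\le N_\mu(z-f)$. Lemma 2 gives $\rho(\mu)\le m(\mu)\le m(\lambda)$ for $\mu\ge\lambda$.

For the upper bound, suppose that $\|z\|_\bullet\le4\mu\|z\|_1$ on a subspace $E'\subset E$. Then $N_\mu\le5\|\cdot\|_1$ on $E'$, so $R(E',h_\mu)\le25\rho(\mu)$. Apply Lemmas 3 and 4 with $\delta=1$. They give a subspace of codimension at most $C\rho(\mu)\log(en)$ in $E'$ on which $h_\mu(z)\le\|z\|_1$. On that subspace $\|z\|_\bullet\le2\mu\|z\|_1$.

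Start with $E'=E$ and perform this step for $\mu=2^{J-1}\lambda,2^{J-2}\lambda,\dots,\lambda$. ∎

## 4 Benefits of Nonconvexity under Optimal Sampling

For $D=I$, passing from $q=1$ to a fixed $q<1$ saves only a constant factor [3]. For analysis operators the saving depends strongly on $D$.

### 4.1 Sample Complexity for a Tight Frame

Let $16\le t\le d$ be powers of two, and index the columns of $D$ by the field $\mathbb F_d$. Fix a balanced map $\psi:\mathbb F_d\to\{\pm1\}$ and a set $H\subset\mathbb F_d$ of size $d/t$. Index the rows by pairs of polynomials $(f,g)$ over $\mathbb F_d$ with $\deg f\le3$ and $\deg g=1$. Put
$$D_{(f,g),j}=\psi(f(j))\,\mathbf 1\{g(j)\in H\},\qquad n=d^5(d-1),\qquad k=2n/t .$$

A uniformly random row has entries $\xi_j=\varepsilon_j\eta_j$. The signs $\varepsilon_j$ are four-wise independent and independent of the selectors $\eta_j\in\{0,1\}$. The selectors satisfy $\mathbb E\eta_j=1/t$ and $\mathbb E\eta_i\eta_j\le1/t^2$ for $i\ne j$. Every row has $d/t$ nonzero entries, every column has $n/t$, and $D^TD=(n/t)I$. Thus $D$ is an equal-norm tight frame.

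**Theorem 3.** *For this operator $b\le12$. For every $q\in(0,1]$,*
$$m_q^*(k,K)\ge\max\Big\{\frac{d\,t^{1-2/q}}{(K+1)^{2/q}},\ \frac{q\log d}{\log(2K+3)}\Big\},$$
$$m_q^*(k,4)\le C\,48^{2/q}\big(d\,t^{1-2/q}+\log d\big).$$
*The upper bound is achieved by (2) with a standard Gaussian matrix. Moreover, for any $X$, noiseless exact recovery of $e_1,\dots,e_d$ by (2) requires $m\ge d\,t^{1-2/q}$.*

Fix $q<1$ and take $t$ of order $d^{q/(2-q)}$. Then $O_q(\log d)$ measurements suffice for $\ell_q$-analysis. Every larger exponent $q'\le1$ needs polynomially many, and $\ell_1$-analysis needs order $d^{2(1-q)/(2-q)}$. Taking $t=16$ instead shows that $\ell_1$-analysis can need $d/16$ rows even when all cosparse subspaces have dimension at most 12.

*Proof.* **Lower bounds.** Let $P$ be the orthogonal projection onto the row space of $X$. Some $j$ has $\|Pe_j\|_2^2\le m/d$. By Hölder's inequality,
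$$\|DPe_j\|_q^q\le n\Big(\frac m{dt}\Big)^{q/2},\qquad\text{whereas}\qquad\|De_j\|_q^q=\frac nt. \tag{8}$$
Since $XPe_j=Xe_j$, the assertion about exact recovery follows.

Now assume (3). Then $\Delta(0)=0$, so $\|f\|_q^q\le K\sigma_k(f)_q^q$ for $f\in F$. It follows that
$$\|z\|_q^q\le(K+1)\|z-f\|_q^q\qquad\text{for all $k$-sparse }z\text{ and all }f\in F. \tag{9}$$
Taking $z=De_j$ and $f=D(e_j-Pe_j)$, and using (8), gives the first lower bound.

For the second, we use the volume argument of [3]. Give $E/F$ the quotient metric induced by $\|\cdot\|_q^q$. The $d$ points $De_j$ lie within distance $n/t$ of zero. For $i\ne j$, the vector $D(e_i-e_j)$ is $k$-sparse and has at least $n(2/t-2/t^2)\ge n/t$ entries equal to $\pm1$. By (9), the points are $n/(t(K+1))$-separated. The volume of a ball is proportional to its radius to the power $\dim(E/F)/q$. Hence $d\le(2K+3)^{m/q}$.

**A lower estimate for $\|Dv\|_q$.** If $Y\ge0$ and $\mathbb EY^2\le c(\mathbb EY)^2$ with $c\ge1$, Hölder's inequality gives
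$$\mathbb EY^{q/2}\ge(\mathbb EY)^{q/2}/c. \tag{10}$$
Order the coordinates of $v$ so that their magnitudes are $a_1\ge a_2\ge\cdots$. Put $\tau^2=\sum_{j>t}a_j^2$ and $V=\sum_j\eta_ja_j^2$. Given the selectors, $\langle\xi,v\rangle$ has second moment $V$ and fourth moment at most $3V^2$. By (10),
$$\mathbb E|\langle\xi,v\rangle|^q\ge\tfrac13\,\mathbb EV^{q/2}.$$

We bound $\mathbb EV^{q/2}$ in two ways. First, $j$ is the first selected index with probability at least $t^{-1}(1-(j-1)/t)$. These events are disjoint, so Chebyshev's sum inequality gives
$$\mathbb EV^{q/2}\ge\frac1{2t}\sum_{j\le t}a_j^q .$$
Second, $U=\sum_j\eta_j\min(a_j,a_t)^2\le V$ has mean $a_t^2+\tau^2/t$. Its variance is at most $a_t^2\,\mathbb EU\le(\mathbb EU)^2$. By (10), $\mathbb EV^{q/2}\ge\frac12(\tau^2/t)^{q/2}$. Together,$$\frac tn\|Dv\|_q^q\ge\frac16\max\Big\{\sum_{j\le t}a_j^q,\ t^{1-q/2}\tau^q\Big\}. \tag{11}$$

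Letting $q\to0$ shows that $v$ is 12-sparse whenever $Dv$ is $k$-sparse. A subspace of 12-sparse vectors has dimension at most 12, so $b\le12$.

**Upper bound.** For a unit vector $v$ and $|S|\le k$,
$$\|(Dv)_S\|_q^q\le k^{1-q/2}(n/t)^{q/2}\le2n/t.$$
If $Dv$ violates the inequality in (4), then $\|Dv\|_q^q<8n/t$. Both terms of the maximum in (11) are then at most 48, so
$$v\in48^{1/q}\big(B_1^d+t^{1/2-1/q}B_2^d\big),$$
where $B_1^d$ and $B_2^d$ are the unit $\ell_1$ and $\ell_2$ balls. This set has width at most $48^{1/q}\big(\sqrt{2\log2d}+\sqrt{d\,t^{1-2/q}}\big)$. By Fact 1, with high probability the null space of a Gaussian matrix of the stated size contains no such unit vector. Lemma 1 completes the proof. ∎

### 4.2 Total Variation on Graphs

Let $D$ be the oriented incidence matrix of a connected multigraph with $d\ge2$ vertices. Then $b$ is the largest number of components obtainable by deleting at most $k$ edges. It can be much smaller than $k$.

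**Theorem 4.** *For every such graph, every $k\ge1$, every $q\in(0,1]$ and every $K\ge4$,*
$$b-1\le m_q^*(k,K)\le Cb\log d .$$
*One matrix achieves the upper bound for all $q$, with decoder (2).*

*Proof.* The space $E$ contains a subspace of dimension $b-1$ consisting of $k$-sparse vectors. Under (3), $F$ meets it only at zero. This proves the lower bound.

For the upper bound we use a decomposition familiar from cut sparsification [24]. Let $\gamma=\lfloor k/b\rfloor+1$. Starting from the whole vertex set, repeatedly split a piece whose induced subgraph has a cut with fewer than $\gamma$ edges. Performing $b$ splits would create $b+1$ pieces while deleting at most $b(\gamma-1)\le k$ edges, which is impossible. So the process ends with at most $b$ pieces.

Measure $\beta$ at one vertex of each piece. Let $E'$ be the space of gradients of signals that vanish at these vertices. It is the gradient space of the multigraph obtained by merging the measured vertices. If that multigraph has one vertex, then $E'=\{0\}$ and we are done. Otherwise each of its cuts splits one of the pieces, and so has at least $\gamma$ edges.

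For a vertex set $U$ of the merged graph, let $\partial U$ be its edge boundary. We have
$$Dv=\int D\mathbf 1_{\{v>s\}}\,ds,\qquad\|Dv\|_1=\int|\partial\{v>s\}|\,ds .$$
Thus $E'\cap B_1^n$ is the convex hull of the vectors $\pm D\mathbf 1_U/|\partial U|$.

The variable $\langle g,D\mathbf 1_U\rangle/|\partial U|$ has variance $1/|\partial U|$. By Fact 3, at most $d^{4j}$ cuts have size in $[j\gamma,(j+1)\gamma)$. Consequently
$$\mathbb P\Big(\sup_{z\in E'\cap B_1^n}\langle g,z\rangle>\frac u{\sqrt\gamma}\Big)\le2\sum_{j\ge1}\big(d^4e^{-u^2/2}\big)^j,$$
and so $w(E'\cap B_1^n)\le C\sqrt{\log d/\gamma}$.

Since $k/\gamma<b$, the unit vectors of $E'$ with $\|z\|_1\le4\sqrt k$ have width at most $C\sqrt{b\log d}$. Append the rows of $GD$, where $G$ is Gaussian with $Cb\log d$ rows. By Fact 1, with high probability every $z\in F$ satisfies
$$\|z_S\|_1\le\sqrt k\|z\|_2\le\tfrac14\|z\|_1\qquad\text{for }|S|\le k .$$
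Now apply Lemma 1. ∎

## 5 Optimality of Fourier and Gaussian Sampling

An optimal matrix need not share the symmetries of $D$. Condition (6), however, is convex in $\nu$, so it can be averaged over them. This turns an arbitrary sampling scheme into a structured one.

Let $\Gamma$ be a finite abelian group of order $d$, such as a periodic image grid. Let
$$D\beta=(f_1*\beta,\dots,f_L*\beta),\qquad n=Ld,$$
for arbitrary real filters $f_l$. Two-dimensional anisotropic total variation has $L=2$, and undecimated wavelet transforms have $L=O(\log d)$. For a character $\chi$, write $\hat v(\chi)=\sum_{a\in\Gamma}v(a)\overline{\chi(a)}$.

**Lemma 5.** *Let $E'\subset(\mathbb R^\Gamma)^L$ and $h$ be invariant under simultaneous shifts of the $L$ components. Assume $h\le3\|\cdot\|_1$. There is a set $\Omega$ of at most $CL\,R(E',h)\log^3(en)$ characters such that $h(z)\le\frac12\|z\|_1$ whenever $z\in E'$ and $\hat z_1,\dots,\hat z_L$ vanish on $\Omega$.*

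*Proof.* Put $R=R(E',h)$, so that $R\le9n$. If $R\le1/4$, take $\Omega=\emptyset$. Otherwise take $\nu$ from Lemma 3.

Expand the components of a sign vector $\phi$ as $\phi_l=\sum_\chi c_l(\chi)\overline\chi$. By Parseval's identity, the numbers $\omega(\chi)=\sum_l|c_l(\chi)|^2$ sum to $L$. Averaging (6) over the shifts of $z$ removes the cross terms between characters and gives
$$h(z)^2\le R\,\mathbb E_\nu\sum_\chi\Big|\sum_lc_l(\chi)\hat z_l(\chi)\Big|^2 .$$

Draw $\phi$ from $\nu$, then draw $\chi$ with probability $\omega(\chi)/L$, and set
$$\Psi_l(a)=c_l(\chi)\overline{\chi(a)}\big/\sqrt{\omega(\chi)} .$$
Then $\|\Psi\|_\infty\le1$ and $h(z)^2\le LR\,\mathbb E|\Psi\cdot z|^2$.

Apply Fact 2 with $s=4LR\le36n^2$. Let $\Omega$ consist of the characters in a successful sample. Suppose that all $\hat z_l$ vanish on $\Omega$, so that $\Psi_i\cdot z=0$ for every $i$. If $h(z)>\|z\|_1/2$, then $\|z\|_1^2<s\,\mathbb E|\Psi\cdot z|^2$. After rescaling $z$, this contradicts Fact 2. ∎

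**Theorem 5.** *Let $D$ be any bank of $L$ filters.*

*(i) Let $p$ be a shift-invariant tolerance, such as $p_*$ or $p_1$. If some matrix with $m$ rows is $K$-stable, then sampling $\hat\beta$ at a suitable set of at most $CK^2Lm\log^3(en)$ frequencies is $2K$-stable.*

*(ii) Let $\|\cdot\|_\bullet$ be shift-invariant, and take $\lambda$ and $J$ as in Theorem 2. There is a set $\Omega$ of at most $CLJ\,m(\lambda)\log^3(en)$ frequencies such that $\|Dv\|_\bullet\le2\lambda\|Dv\|_1$ whenever $\hat v$ vanishes on $\Omega$.*

*Proof.* If $\hat v(\chi)=0$, then the transforms of all $L$ components of $Dv$ vanish at $\chi$.

For (i), the function $h$ in (7) is shift-invariant, and Theorem 1 gives $R(E,h)\le(K+1)^2m$. Lemma 5 yields $h(z)\le\|z\|_1/2$ on the resulting space $F$. This is $2K$-stability.

For (ii), repeat the iteration in the proof of Theorem 2 with Lemma 5 in place of Lemma 4. Each intermediate subspace $E'$ is defined by vanishing Fourier coefficients, so it is shift-invariant. On $E'$ we have $h_\mu\le3\|\cdot\|_1$ and $R(E',h_\mu)\le25\rho(\mu)\le25m(\lambda)$. Each of the $J$ steps therefore adds at most $CL\,m(\lambda)\log^3(en)$ frequencies. ∎

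For frames with more symmetry, no design is needed at all.

**Corollary 2.** *Suppose a finite group of orthogonal matrices acts irreducibly on $\mathbb R^d$ and permutes the rows of $D$ up to sign. Let $p$ be $p_*$ or $p_1$. If some matrix with $m_0$ rows is $K$-stable, then a standard Gaussian matrix with $m\ge CK^2m_0\log(en)$ rows is $2K$-stable with probability at least $1-e^{-m/32}$.*

*Proof.* We have $r\le(K+1)^2m_0$. We may assume $r>1/4$, since otherwise every matrix is $2K$-stable.

For each group element $U$, write $DU=\Pi_UD$ with $\Pi_U$ a signed permutation. The function (7) is invariant under $\Pi_U$. Hence (6) remains true when $\phi$ is replaced by $\Pi_U^T\phi$ for a uniformly random $U$.

For the resulting covariance $Q$, the symmetric matrix $D^TQD$ commutes with the group. Its eigenspaces are invariant, so it is a multiple of the identity. It is nonzero because $r>0$. The matrix $BD$ of Lemma 4 is therefore a multiple of a standard Gaussian matrix. Apply that lemma with $\delta=1/2$. ∎

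## 6 Conclusion

For every analysis operator, the sampling dimension determines the optimal number of measurements for $\ell_1$-stable recovery up to one logarithm. It plays the role that sparsity plays for $D=I$. Its convex dual shows that Fourier and Gaussian sampling are nearly optimal for operators with the corresponding symmetries. Nonconvexity can lower the optimal number of measurements exponentially, although by at most a logarithm on graphs.

Two limitations remain. We give no efficient method for computing $r$, the covariance $Q$ or the Fourier sampling density. For $q<1$ we have matching or nearly matching bounds only for the two families of Section 4, and a characterization for every operator is open.
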